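# No FPT/W[1] Dichotomy for Closed-World Query Evaluation Under Frontier-Guarded TGDs, Unless coW[1] ⊆ para-NP

Claude

*Autonomous unpublished manuscript*

## Abstract

In closed-world querying, the input database is promised to satisfy a set of integrity constraints. Barceló, Dalmau, Feier, Lutz and Pieris extended Grohe's dichotomy to this setting. For frontier-guarded tuple-generating dependencies (TGDs) of bounded arity with boundedly many head atoms, evaluation of every recursively enumerable class of constraint-query specifications is in FPT or W[1]-hard. They asked whether the bound on heads is needed.

We show that without this bound the dichotomy itself fails, assuming coW[1] ⊄ para-NP, that is, assuming that the absence of a $k$-clique cannot be verified in nondeterministic fpt time. Under this assumption, every countable partial order embeds into the classes that are neither in FPT nor W[1]-hard, ordered by the usual many-one fpt-reductions. Two binary relations suffice, and each specification has a single TGD with a single frontier variable.

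The cause is an unconditional padding theorem: such a TGD can force every admissible database with $n$ constants to be compressible to $n^{1/m}$ constants, on which an arbitrary conjunctive query remains to be evaluated. Under the nondeterministic exponential time hypothesis, we also determine exactly when one decidable class of padded clique queries reduces to another. This yields explicit intermediate classes.

## 1 Introduction

Integrity constraints rule out some databases, and so they can only make query evaluation easier. The classical way to profit from them is to replace the query by a simpler one that has the same answers on all admissible databases. This paper concerns a different way in which constraints can help, and its consequences for complexity classification.

**Querying Under Constraints.** A constraint-query specification (CQS) is a pair $(\Sigma,q)$ of a finite set of TGDs and a query. The task is to evaluate $q$ on a database that is known to satisfy $\Sigma$, with the size of the CQS as the parameter.

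Without constraints, Grohe [14] proved that evaluation of a recursively enumerable class of conjunctive queries (CQs) of bounded arity is in FPT if the class has bounded treewidth modulo equivalence, and is W[1]-hard otherwise. Barceló, Dalmau, Feier, Lutz and Pieris [3] proved the same dichotomy under guarded TGDs, with equivalence taken over the admissible databases. They also treated the open-world reading of guarded TGDs, which Feier [11] later extended to unbounded arity.

**The Bound on Heads.** For the larger class of frontier-guarded TGDs [2], the closed-world dichotomy of [3, Theorem 5.12] needs a constant bound on the number of atoms in a head. Whether this bound can be removed is left open in [3].

There are reasons to expect that it can. Frontier-guarded TGDs with arbitrary heads have a decidable implication problem and are finitely controllable. They cannot state that two constants are equal or different, and they cannot demand a fact that joins two unrelated constants. In particular, they appear unable to say anything about the size of a database.

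**Our Results.** To each Boolean CQ $p$ and each $m\ge2$ we associate a CQS $S_{p,m}$. It uses one additional binary relation and one TGD, whose frontier is a single variable. As in [3], fpt-reductions are many-one.

1. Over any fixed schema, evaluating $S_{p,m}$ on admissible databases with $n$ constants amounts to evaluating $p$ on arbitrary databases with $n^{1/m}$ constants (Theorem 4.1). This needs no assumption.

2. If coW[1] ⊄ para-NP, then there are recursively enumerable classes of such CQSs, over two binary relations, whose evaluation is neither in FPT nor W[1]-hard. Every countable partial order embeds into these classes under fpt-reducibility (Theorem 4.3).

3. Under the nondeterministic exponential time hypothesis (NETH), we characterize fpt-reducibility between decidable classes of CQSs $S_{p,m}$ in which $p$ is a clique (Theorem 4.4).

Write $S_{k,m}$ for $S_{p,m}$ when $p$ is the $k$-clique. Its treewidth modulo equivalence under the constraint is $k-1$, whatever $m$ is. Nevertheless:

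| Class | Evaluation |
|---|---|
| $\{S_{k,k}\mid k\ge2\}$ | in polynomial time |
| $\{S_{m^2,m}\mid m\ge2\}$ | neither in FPT nor W[1]-hard, under NETH |
| $\{S_{k,2}\mid k\ge2\}$ | W[1]-hard |

By result 2, and under its assumption, replacing treewidth by another width measure cannot restore the dichotomy.

The construction works as follows. Once the query holds, the TGD demands a match of $p$ among the successors of every constant that has a predecessor. A database can meet this demand by branching, which makes it large, or by letting different successors share their descendants. The query is designed so that constants that share a descendant can stand in for each other. Within $m$ steps of any starting point there is therefore a constant whose successors are represented by at most $n^{1/m}$ of them, and these representatives determine the answer. A W[1]-hardness proof would then compress the clique problem so much that the absence of cliques could be certified.

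**Earlier Work.** Intermediate problems exist in W[1] by the parameterized version of Ladner's theorem [10], but that construction does not produce query evaluation problems. Classes of CQs can be NP-intermediate [5, 14]. In that case the parameterized view restores a dichotomy, whereas here it is the parameterized dichotomy that fails.

Asimi, Barto and Dalmau [1] study promise homomorphism problems with a restricted left-hand side. These correspond to CQSs with one TGD whose frontier is empty. Our argument depends on the frontier being nonempty. Carmeli, Lutz and Przybyłko [7] give unguarded TGDs under which a query with no acyclic rewriting is evaluated in linear time, because one arbitrarily chosen witness suffices. We use the promise in a similar way.

The use of compression as an obstacle to hardness goes back to Fortnow and Santhanam [12] and to Buhrman and Hitchcock [6], under non-uniform assumptions. The recent preprint [18] derives kernelization lower bounds from NP ≠ coNP, which suggested that a uniform assumption should suffice here too. We prove the statement that we need directly (Lemma 6.1), by pruning along collisions in the tradition of Fortune [13].

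## 2 Preliminaries

**Databases and Queries.** A schema is a finite set of predicates of positive arity. An instance is a set of facts, and a database is a finite instance. We write $\mathsf{dom}(D)$ for the set of constants in $D$, and $\|O\|\ge2$ for the encoding length of an object $O$.

A Boolean CQ $q$ is an existentially quantified nonempty conjunction of atoms without constants. We identify it with its set of atoms. A *match* of $q$ in $D$ is a homomorphism from $q$ to $D$, and $D\models q$ means that a match exists. A UCQ is a disjunction of CQs. Queries are Boolean unless stated otherwise.

The treewidth of a CQ is that of its Gaifman graph. For a UCQ we take the maximum over the disjuncts. For $k\ge2$, let

$$\kappa_k=\exists y_1\cdots\exists y_k\bigwedge_{i\ne j}E(y_i,y_j).$$

A simple graph, viewed as a symmetric $\{E\}$-database, satisfies $\kappa_k$ iff it has a $k$-clique.

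**TGDs.** A TGD is a sentence $\forall\bar x\forall\bar y\,(\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$, where the body $\phi$ and the head $\psi$ are conjunctions of atoms. We omit the universal quantifiers. The shared variables $\bar x$ form the *frontier*. The TGD is *frontier-guarded* if one body atom contains the entire frontier, which is automatic for a frontier of size one.

**Specifications.** For a class $\mathbb O$ of CQSs, an *input* of the problem $\mathsf{Eval}(\mathbb O)$ consists of a CQS $S=(\Sigma,q)\in\mathbb O$ and a database $D\models\Sigma$. The question is whether $D\models q$, and the parameter is $\|S\|$. The *semantic treewidth* of $S$ is the least treewidth of a UCQ that agrees with $q$ on all databases satisfying $\Sigma$.

**Parameterized Complexity.** An algorithm runs in *fpt time* if it takes $f(k)\cdot\|x\|^{O(1)}$ steps on an input $x$ with parameter $k$, for a computable $f$. Deterministic fpt time defines FPT, and nondeterministic fpt time defines para-NP.

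An *fpt-reduction* runs in fpt time, maps inputs to inputs with the same answer, and bounds the new parameter by a computable function of the old one. A reduction to $\mathsf{Eval}(\mathbb O)$ must therefore produce a CQS from $\mathbb O$ and a database that satisfies its constraints. We write $\mathbb O\le\mathbb O'$ if $\mathsf{Eval}(\mathbb O)$ fpt-reduces to $\mathsf{Eval}(\mathbb O')$. A problem is W[1]-hard iff p-Clique, the clique problem parameterized by the clique size, fpt-reduces to it.

**Assumptions.** The assumption coW[1] ⊄ para-NP says that the complement of p-Clique is not in para-NP. Assumptions of this form play the role of NP ≠ coNP in parameterized proof complexity [4, 9]. It implies FPT ≠ W[1].

NETH (see [8]) says that, for some $\delta_0>0$, unsatisfiability of 3-CNF formulas with $n$ variables cannot be verified in nondeterministic time $2^{\delta_0n}n^{O(1)}$. We use the following standard consequence, proved in Appendix B. It shows in particular that NETH implies coW[1] ⊄ para-NP.

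**Proposition 2.1.** *Under NETH, there is a $\delta>0$ with the following property. If $k\ge2$, $e\ge3$, and the absence of a $k$-clique in $N$-vertex graphs can be verified in nondeterministic time $O(N^e)$, then $e\ge\delta k$.*

## 3 Padded Specifications

Fix a schema $\mathbf S$, let $r$ be its maximum arity, and let $C\notin\mathbf S$ be a binary predicate. If $C(a,b)$ holds, we call $b$ a *successor* of $a$. A *walk* is a directed walk along $C$.

Let $m\ge2$. We write $u\approx v$ for the conjunction of $2(m-1)$ atoms, with fresh auxiliary variables, which says that there are walks of length $m-1$ from $u$ and from $v$ with a common endpoint. The same symbol denotes the relation that this formula defines on an instance. This relation is symmetric but need not be transitive.

Let $p=\exists y_1\cdots\exists y_\ell\,\pi(y_1,\dots,y_\ell)$ be a CQ over $\mathbf S$. The conjunction $\pi_m$ is obtained from $\pi$ by replacing each atom $R(y_{i_1},\dots,y_{i_s})$ with

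$$R(u_1,\dots,u_s)\ \wedge\ u_1\approx y_{i_1}\ \wedge\ \cdots\ \wedge\ u_s\approx y_{i_s},$$

where $u_1,\dots,u_s$ are fresh for this atom.

**Definition 3.1 (Padded specification).** The CQS $S_{p,m}$ is $(\{\sigma_{p,m}\},q_{p,m})$, where $q_{p,m}$ is the existential closure of $\pi_m$, and $\sigma_{p,m}$ is the TGD

$$\pi_m\wedge C(x,v)\ \to\ \exists z_1\cdots\exists z_\ell\,\Big(\pi(z_1,\dots,z_\ell)\wedge\bigwedge_{i=1}^{\ell}C(v,z_i)\Big),$$

with fresh variables $x,v,z_1,\dots,z_\ell$. We call $m$ the *level* of $S_{p,m}$, and abbreviate $S_{\kappa_k,m}$ to $S_{k,m}$. ∎

The frontier of $\sigma_{p,m}$ is $\{v\}$. An instance satisfies this TGD iff one of the following holds:

- it does not satisfy $q_{p,m}$;
- every constant that has a predecessor has a match of $p$ among its successors.

The level has no effect on semantic treewidth, as the next statement shows for cliques. Its proof is in Appendix A.

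**Proposition 3.2.** *For all $k,m\ge2$, the semantic treewidth of $S_{k,m}$ is $k-1$.*

## 4 The Results in a Nutshell

### 4.1 Padding

The first result identifies the problem expressed by $S_{p,m}$.

**Theorem 4.1 (Main Result I).** *Fix $\mathbf S$. There are maps $\mathsf{pad}_m$ and $\mathsf{comp}_m$, for $m\ge2$, such that the following hold for every CQ $p$ over $\mathbf S$.*

1. *For every $\mathbf S$-database $K$, the database $\mathsf{pad}_m(K)$ satisfies $\sigma_{p,m}$, has $|\mathsf{dom}(K)|^m$ constants, and is computable in time $\|K\|^{O(m)}$. It satisfies $q_{p,m}$ iff $K\models p$.*
2. *For every database $D\models\sigma_{p,m}$, the $\mathbf S$-database $\mathsf{comp}_m(D)$ has at most $|\mathsf{dom}(D)|^{1/m}$ constants and is computable in time polynomial in $\|D\|+m$. It satisfies $p$ iff $D\models q_{p,m}$.*

Questions about the exponent of ordinary CQ evaluation thus become questions about fixed-parameter tractability under constraints.

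**Corollary 4.2.** *Let $\mathbb P$ be a class of CQs over $\mathbf S$, and let $\mu$ be a computable function from CQs to integers $\ge2$. The following are equivalent:*

1. *$\mathsf{Eval}(\{S_{p,\mu(p)}\mid p\in\mathbb P\})$ is in FPT.*
2. *Some algorithm evaluates each $p\in\mathbb P$ on arbitrary databases $K$ in time $f(\|p\|)\cdot\|K\|^{O(\mu(p))}$, for a computable $f$.*

*Proof.* Let $m=\mu(p)$. For (1)⇒(2), run the fpt algorithm on $\mathsf{pad}_m(K)$. For (2)⇒(1), read $p$ and $m$ off the CQS and evaluate $p$ on $K=\mathsf{comp}_m(D)$. After renaming constants, $\|K\|\le(\|D\|^{1/m}+2)^{O(1)}$. Hence $\|K\|^{O(m)}\le2^{O(m)}\|D\|^{O(1)}$. □

### 4.2 The Failure of the Dichotomy

Our central result answers the question of [3]. It can be realized with heads taken from any class of CQs that is hard by Grohe's theorem.

**Theorem 4.3 (Main Result II).** *Assume coW[1] ⊄ para-NP. Let $\mathbb P$ be a recursively enumerable class of CQs over $\mathbf S$ that has unbounded treewidth modulo equivalence. For every countable partial order $(X,\sqsubseteq)$, there are recursively enumerable classes $\mathbb O_a\subseteq\{S_{p,m}\mid p\in\mathbb P,\ m\ge2\}$, for $a\in X$, such that:*

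1. *$\mathsf{Eval}(\mathbb O_a)$ is neither in FPT nor W[1]-hard.*
2. *$\mathbb O_a\le\mathbb O_b$ iff $a\sqsubseteq b$.*

For $\mathbb P=\{\kappa_k\mid k\ge2\}$, only the two binary predicates $E$ and $C$ occur.

### 4.3 Explicit Classes

The classes of Theorem 4.3 come from a priority argument. Under NETH we obtain explicit ones. For a set $I$ of pairs of integers $\ge2$, let $\mathbb K_I=\{S_{k,m}\mid(k,m)\in I\}$.

Two quantities govern the complexity of $S_{k,m}$. The ratio $k/m$ is the exponent of brute force after compression, and the level $m$ limits how much information a database can carry. Up to constant factors, a reduction from a member with a large ratio can neither decrease the ratio nor increase the level, and there is no other obstacle.

**Theorem 4.4 (Main Result III).** *Assume NETH, and let $I$ and $J$ be nonempty and decidable. The following are equivalent:*

1. *$\mathbb K_I\le\mathbb K_J$.*
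2. *There is a $c\ge1$ such that, for every $(k,m)\in I$ with $k/m>c$, some $(k',m')\in J$ satisfies*
$$m'\le c\,m\qquad\text{and}\qquad k/m\le c\cdot k'/m'.$$

*Moreover, $\mathsf{Eval}(\mathbb K_I)$ is in FPT iff it is in polynomial time iff $k/m$ is bounded on $I$. It is W[1]-hard iff some $m$ is paired in $I$ with infinitely many $k$.*

**Example 4.5.** For $a\ge1$, let $I_a=\{(t^{a+1},t^a)\mid t\ge2\}$. Here the ratio is $t$ and the level is $t^a$. Under NETH, the classes $\mathbb K_{I_1},\mathbb K_{I_2},\dots$ are neither in FPT nor W[1]-hard, and each is strictly easier than the previous one.

**The Rest of the Paper.** Section 5 proves Theorem 4.1, and Section 6 proves Theorems 4.3 and 4.4. Appendix C gives two variations of the construction.

## 5 Padding with One Frontier Variable

### 5.1 The Padded Database

We prove item (1) of Theorem 4.1. Let $V=\mathsf{dom}(K)$. The database $D=\mathsf{pad}_m(K)$ is the de Bruijn graph on the words $V^m$, with a copy of $K$ on the successors of each word. Its facts are

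- $C(aw,wb)$, for all $a,b\in V$ and $w\in V^{m-1}$;
- $R(wb_1,\dots,wb_s)$, for all $R(b_1,\dots,b_s)\in K$ and $w\in V^{m-1}$.

The bounds on size and time are immediate. Let $\lambda(u)$ be the last letter of a word $u$. The map $\lambda$ sends every $\mathbf S$-fact of $D$ to a fact of $K$. A walk of length $m-1$ from $u$ ends in a word whose first letter is $\lambda(u)$. Therefore $u\approx u'$ implies $\lambda(u)=\lambda(u')$.

Suppose that $h$ is a match of $q_{p,m}$ in $D$. For each atom $R(y_{i_1},\dots,y_{i_s})$ of $p$, there is a fact $R(u_1,\dots,u_s)\in D$ with $u_j\approx h(y_{i_j})$ for all $j$. Applying $\lambda$ shows that $y_i\mapsto\lambda(h(y_i))$ is a match of $p$ in $K$. So if $K\not\models p$, then $D\not\models q_{p,m}$, and $D$ satisfies $\sigma_{p,m}$ vacuously.

Now let $g$ be a match of $p$ in $K$. For each word $aw$, the map $y_i\mapsto w\,g(y_i)$ is a match of $p$ among the successors of $aw$. Thus $D\models\sigma_{p,m}$. Since $\approx$ is reflexive on $D$, any such match extends to a match of $q_{p,m}$. □

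### 5.2 The Compressed Database

We prove item (2). Let $D\models\sigma_{p,m}$ and $n=|\mathsf{dom}(D)|$. Let $T$ be the set of constants that have a predecessor. It is closed under successors.

If $D\models q_{p,m}$, then $T\ne\emptyset$ because $m\ge2$, and the TGD gives every element of $T$ a successor. If either property fails, we output the empty database, which is then correct. So assume that both hold.

For $u\in T$, let $W_j(u)$ be the set of endpoints of walks of length $j$ from $u$. All these sets are nonempty.

**Finding a Narrow Place.** Choose any $u_0\in T$. For $i=1,\dots,m$, do the following.

- Greedily choose an inclusion-maximal set $Z_i$ of successors of $u_{i-1}$ such that the sets $W_{m-i}(z)$, for $z\in Z_i$, are pairwise disjoint.
- Choose $u_i\in Z_i$ for which $|W_{m-i}(u_i)|$ is smallest.

The sets $W_{m-i}(z)$, for $z\in Z_i$, are disjoint subsets of $W_{m-i+1}(u_{i-1})$. Hence

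$$|Z_i|\cdot|W_{m-i}(u_i)|\ \le\ |W_{m-i+1}(u_{i-1})|.$$

Multiplying these inequalities and using $|W_0(u_m)|=1$, we get

$$|Z_1|\cdots|Z_m|\ \le\ |W_m(u_0)|\ \le\ n.$$

Fix an index $i$ with $|Z_i|\le n^{1/m}$, and put $Z=Z_i$ and $u=u_{i-1}$.

**Claim 5.1.** *For every successor $v$ of $u$, there is a $\zeta(v)\in Z$ with $v\approx\zeta(v)$.*

*Proof.* The set $W_{m-i}(v)$ meets $W_{m-i}(z)$ for some $z\in Z$. If $v\in Z$, take $z=v$. Otherwise this follows from the maximality of $Z$. A common element lies in $T$, so it starts a walk of length $i-1$. The endpoint of that walk belongs to $W_{m-1}(v)\cap W_{m-1}(z)$. □

**The Database.** Let $K=\mathsf{comp}_m(D)$ consist of all facts $R(z_1,\dots,z_s)$, with $R\in\mathbf S$ and $z_1,\dots,z_s\in Z$, for which there is a fact $R(v_1,\dots,v_s)\in D$ with $v_j\approx z_j$ for all $j$. Since $\mathbf S$ is fixed, the whole construction takes time polynomial in $\|D\|+m$.

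Suppose that $g$ is a match of $p$ in $K$. The definition of $K$ supplies, for each atom of $p$, values for the fresh variables that $\pi_m$ introduces for that atom. Different atoms have different fresh variables. Hence $g$ extends to a match of $q_{p,m}$ in $D$.

Conversely, suppose that $D\models q_{p,m}$. As $u\in T$, the TGD yields a match $h$ of $p$ among the successors of $u$. By Claim 5.1 and the definition of $K$, the map $\zeta\circ h$ is a match of $p$ in $K$. □

## 6 Between FPT and W[1]

### 6.1 A Pruning Lemma

A *$k$-fingerprint* is a deterministic algorithm $F$ that maps graphs to bit strings in such a way that $F(G)$ determines whether $G$ has a $k$-clique. Recovering the answer from $F(G)$ may be arbitrarily hard.

**Lemma 6.1.** *Let $k\ge2$ and $N_0\ge1$, and let $F$ be a $k$-fingerprint. Suppose that, on graphs with at most $N$ vertices, $F$ runs in time $\tau(N)$ and, if $N\ge N_0$, outputs fewer than $N/k-1$ bits. Then the absence of a $k$-clique in an $n$-vertex graph can be verified in nondeterministic time*

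$$(kn\cdot\tau(kn))^{O(1)}+g(k,N_0).$$

*Here $g$ is computable, the exponent is an absolute constant, and the verifier is uniform in $k$, $N_0$ and $F$.*

*Proof.* Given $G$, form the graph $H$ on $V(G)\times\{1,\dots,k\}$ in which $(a,i)$ and $(b,j)$ are adjacent iff $i\ne j$ and $ab$ is an edge of $G$. It is $k$-partite, and it has a $k$-clique iff $G$ does.

The verifier repeats the following step while the current graph $H$ has $N\ge N_0$ vertices. Let $L$ be a largest part of $H$, so that $|L|\ge N/k$. For $U\subseteq L$, let $H_U$ be $H$ without the vertices of $L\setminus U$.

> Guess $U,U'\subseteq L$ and $v\in U\setminus U'$. Reject unless $F(H_U)=F(H_{U'})$. Delete $v$ from $H$.

A successful guess always exists. There are at least $2^{N/k}$ subsets of $L$ and fewer than $2^{N/k}$ possible fingerprints. So two distinct subsets have the same fingerprint, and one of them is not contained in the other.

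Every successful guess preserves the existence of a $k$-clique. Indeed, a $k$-clique through $v$ has no other vertex in $L$, so it lies in $H_U$. Then $H_{U'}$ also has a $k$-clique, and that clique avoids $v$.

After at most $kn$ steps, fewer than $N_0$ vertices remain. The verifier searches them exhaustively and accepts iff there is no $k$-clique. □

### 6.2 Thin Classes

A class of padded specifications over $\mathbf S$ is *thin* if it has only finitely many members of each level.

**Proposition 6.2.** *If $\mathbb O$ is thin and $\mathsf{Eval}(\mathbb O)$ is W[1]-hard, then coW[1] ⊆ para-NP.*

*Proof.* Take an fpt-reduction from p-Clique. There are an integer $d\ge1$ and a computable $f\ge1$ with the following property. For $N\ge2$ and a graph $G$ with at most $N$ vertices, the reduction maps $(G,k)$ in time $f(k)N^d$ to an input $(S_{p,m},D)$ with $\|S_{p,m}\|\le f(k)$ and $\|D\|\le f(k)N^d$.

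We define a $k$-fingerprint $F_k$ by two cases. Its first output bit records the case.

- Suppose that $m\le2rd$. Then $S_{p,m}$ belongs to a finite set that does not depend on $k$. Decide $D\models q_{p,m}$ by brute force in time $\|D\|^{O(1)}$, and output the answer.
- Suppose that $m>2rd$. Then $K=\mathsf{comp}_m(D)$ has at most $f(k)N^{1/(2r)}$ constants. Output $p$, the number of constants, and the characteristic vectors of the relations of $K$.

By Theorem 4.1(2), the output determines whether $G$ has a $k$-clique. For some computable $f'$, it has at most $f'(k)\sqrt N$ bits and is computed in time $f'(k)N^{O(1)}$, with an exponent independent of $k$.

From $k$ we can compute an $N_0$ such that $f'(k)\sqrt N<N/k-1$ for all $N\ge N_0$. Lemma 6.1 now places the complement of p-Clique in para-NP. □

### 6.3 Proof of Theorem 4.3

For $m\ge2$, let $\mathbb L_m=\{S_{p,m}\mid p\in\mathbb P\}$. Evaluating $\mathbb P$ is W[1]-hard by Grohe's theorem [14]. For fixed $m$, the map $\mathsf{pad}_m$ takes polynomial time. Hence each $\mathsf{Eval}(\mathbb L_m)$ is W[1]-hard.

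**Lemma 6.3.** *Assume coW[1] ⊄ para-NP. There are uniformly recursively enumerable classes $\mathbb A_0,\mathbb A_1,\ldots\subseteq\bigcup_m\mathbb L_m$ whose union is thin, such that $\mathbb A_i\not\le\mathbb A_{\ne i}$ for all $i$, where $\mathbb A_{\ne i}=\bigcup_{j\ne i}\mathbb A_j$.*

*Proof.* We use the finite injury method of Friedberg and Muchnik.

A *candidate* is a triple $(M,\varphi,d)$ of an algorithm, a program for a partial computable function, and a positive integer. Let $(S,D)$ be an input for which $\varphi(\|S\|)$ is defined. The candidate is *correct* on $(S,D)$ if, within $\varphi(\|S\|)\cdot\|D\|^d$ steps, $M$ outputs a pair $(S',D')$ such that:

- $S'$ is a CQS with $\|S'\|\le\varphi(\|S\|)$;
- $D'$ is a database that satisfies the constraints of $S'$;
- $(S,D)$ and $(S',D')$ have the same answer.

Correctness is decidable once $\varphi(\|S\|)$ is known. Every fpt-reduction between classes of CQSs is given by a candidate whose function $\varphi$ is total.

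Effectively list all pairs of an index $i$ and a candidate as *requirements* $R_1,R_2,\dots$. Such a requirement asks that its candidate is not an fpt-reduction from $\mathbb A_i$ to $\mathbb A_{\ne i}$. Fix an enumeration of the inputs of $\mathsf{Eval}(\mathbb L_m)$, uniformly in $m$.

*The construction.* At each stage, finitely many requirements have a level, and each of these is *open* or *closed*. A *fresh* level is an integer $\ge2$ that exceeds all levels assigned, and all values of functions $\varphi$ computed, up to that moment.

At stage $t$, give $R_t$ a fresh level and declare it open. Consider an open requirement with index $i$, candidate $(M,\varphi,d)$ and level $m$. A *witness* for it is one of the first $t$ inputs $(S,D)$ of $\mathsf{Eval}(\mathbb L_m)$ such that the computation of $\varphi(\|S\|)$ halts within $t$ steps and one of the following holds:

- (a) the candidate is not correct on $(S,D)$;
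- (b) it is correct, but its output $S'$ has not yet been enumerated into $\mathbb A_{\ne i}$.

If some open requirement has a witness, then the first such requirement $R_s$ *acts*. It enumerates the CQS $S$ of a witness into its class $\mathbb A_i$ and becomes closed. The requirements $R_{s+1},\dots,R_t$ then receive fresh levels and become open.

*Verification.* By induction on $s$, each $R_s$ changes its level finitely often and acts finitely often. Every level is assigned at most once and gives rise to at most one action. Hence $\bigcup_i\mathbb A_i$ is thin.

Suppose that $(M,\varphi,d)$, with $\varphi$ total, is an fpt-reduction from $\mathbb A_i$ to $\mathbb A_{\ne i}$. Let $R_s$ be the corresponding requirement and $m$ its final level. After $R_s$ receives this level, no earlier requirement acts.

Assume first that $R_s$ acts at level $m$, with witness $(S,D)$. Then $S\in\mathbb A_i$, so case (a) is impossible. In case (b), every CQS enumerated afterwards has a level greater than $\varphi(\|S\|)\ge\|S'\|$. The size of a padded specification is at least its level, so $S'$ never enters $\mathbb A_{\ne i}$. This contradicts the choice of the candidate.

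Hence $R_s$ never acts at level $m$, and so it never has a witness at that level. As $\varphi$ is total, every input of $\mathsf{Eval}(\mathbb L_m)$ is eventually examined. The candidate is therefore correct on all these inputs and always outputs a member of $\mathbb A_{\ne i}$. Thus $\mathbb L_m\le\mathbb A_{\ne i}$. A thin class is then W[1]-hard, contradicting Proposition 6.2. □

We can now finish the proof of the theorem. Each $\mathbb A_i$ is nonempty, since the empty class reduces to every class. Each $S_{p,m}$ has a negative input, namely the empty database, and a positive one, namely $\mathsf{pad}_m(p)$ with $p$ viewed as a database. So if $\mathsf{Eval}(\mathbb A_i)$ were in FPT, we would have $\mathbb A_i\le\mathbb A_{\ne i}$. Hence it is not in FPT.

There is a decidable partial order on $\mathbb N$ into which every countable partial order embeds [17]. It suffices to treat this order $\sqsubseteq$. Put

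$$\mathbb O_a=\bigcup_{i\sqsubseteq a}\mathbb A_i.$$

This class is recursively enumerable. Its evaluation is not in FPT because it contains $\mathbb A_a$, and is not W[1]-hard because it is thin.

If $a\sqsubseteq b$, then $\mathbb O_a\subseteq\mathbb O_b$ and the identity is a reduction. Otherwise $\mathbb O_b\subseteq\mathbb A_{\ne a}$, and $\mathbb O_a\le\mathbb O_b$ would give $\mathbb A_a\le\mathbb A_{\ne a}$. □

### 6.4 Proof of Theorem 4.4

**(2) ⇒ (1).** We may take $c$ to be an integer. Given an input $(S_{k,m},D)$, compute $K=\mathsf{comp}_m(D)$. It has at most $N=\|D\|^{1/m}$ constants. If $k/m\le c$, evaluate $\kappa_k$ on $K$ by trying at most $N^k\le\|D\|^c$ maps, and output a fixed input of $\mathsf{Eval}(\mathbb K_J)$ with the same answer.

Otherwise, find the first pair $(k',m')\in J$ that satisfies condition (2). Since $I$ is decidable, this pair and the search time are bounded by a computable function of $\|S_{k,m}\|$. Split the variables of $\kappa_k$ into $k'$ blocks, possibly empty, each of size at most

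$$b=\lceil k/k'\rceil\ \le\ cm/m'+1\ \le\ 2cm/m'.$$

Define a graph $G$ as follows. A vertex is a block number together with an assignment of constants of $K$ to that block. Two vertices are adjacent if their block numbers differ and their joint assignment satisfies all atoms of $\kappa_k$ within the two blocks. Then $G$ has a $k'$-clique iff $K\models\kappa_k$.

Output $(S_{k',m'},\mathsf{pad}_{m'}(G))$. The graph has at most $k'N^b$ vertices, so this takes time

$$(k'N^b)^{O(m')}\ \le\ (k')^{O(m')}\cdot\|D\|^{O(c)},$$

up to a factor that depends only on the parameter.

**(1) ⇒ (2).** Suppose that a reduction runs in time $f(\|S\|)\cdot\|D\|^d$, with $d\ge1$. Fix $(k,m)\in I$, and let

$$J'=\{(k',m')\in J\mid m'\le8dm\}.$$

If $J'$ is infinite, then its ratios $k'/m'$ are unbounded, and condition (2) holds for $(k,m)$ with any $c\ge8d$. So let $J'$ be finite, and let $\rho$ be its largest ratio, with $\rho=0$ if $J'$ is empty.

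We define a $k$-fingerprint. Below, the factors hidden by $O(\cdot)$ may depend on $k$ and $m$. Let $G$ have at most $N$ vertices. The database $\mathsf{pad}_m(G)$ has at most $2N^{m+1}$ facts, and hence size $O(N^{2m})$. Apply the reduction to it, obtaining $(S_{k',m'},D')$ with $k',m'=O(1)$ and $\|D'\|=O(N^{2dm})$.

The database $K=\mathsf{comp}_{m'}(D')$ has $O(N^{2dm/m'})$ constants, and $K\models\kappa_{k'}$ iff $G$ has a $k$-clique. As before, the first output bit records which of two cases applies.

- If $m'>8dm$, then $K$ has $O(N^{1/4})$ constants. Output $k'$ and the adjacency matrix of $K$.
- Otherwise $(k',m')\in J'$. Evaluate $\kappa_{k'}$ on $K$ by trying $O(N^{2dm\rho})$ maps, and output the answer.

The fingerprint has $O(\sqrt N)$ bits. It is computed in time $O(N^{am(1+\rho)})$, where $a$ depends only on $d$. By Lemma 6.1, the absence of a $k$-clique can be verified in nondeterministic time $O(N^{a'm(1+\rho)})$, where $a'\ge3$ again depends only on $d$. Proposition 2.1 gives

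$$k/m\ \le\ (a'/\delta)(1+\rho).$$

Put $c=\max\{8d,\,2a'/\delta\}$, which does not depend on $(k,m)$. If $k/m>c$, then $\rho>1$, and hence $k/m\le c\rho$. A pair in $J'$ with ratio $\rho$ is as required.

**The Remaining Statements.** If $k/m$ is bounded on $I$, then compression followed by brute force takes polynomial time. If $\mathsf{Eval}(\mathbb K_I)$ is in FPT, then $\mathbb K_I\le\mathbb K_{\{(2,2)\}}$, and condition (2) bounds $k/m$.

If some $m$ is paired with infinitely many $k$, then the corresponding queries $\kappa_k$ form a W[1]-hard class, which $\mathsf{pad}_m$ reduces to $\mathsf{Eval}(\mathbb K_I)$. Otherwise $\mathbb K_I$ is thin, and Proposition 6.2 applies. □

The polynomial-time algorithm and the W[1]-hardness proof do not use NETH. The first and third rows of the table in Section 1 are therefore unconditional.

## 7 Conclusions and Future Work

A single frontier-guarded TGD over binary relations can pad a query evaluation problem by an arbitrary polynomial. Unless coW[1] ⊆ para-NP, the bound on head atoms in the dichotomy of [3] is therefore necessary, and without it the many-one fpt-degrees of classes of CQSs contain every countable partial order.

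Three questions remain. First, Lemma 6.1 needs one short fingerprint per graph, so our proofs do not rule out W[1]-hardness under Turing reductions. Second, we do not know whether FPT ≠ W[1] alone gives an intermediate class.

Third, our results do not exclude a description of the classes in FPT under the exponential time hypothesis. By Corollary 4.2, such a description would also have to settle, for every computable $\mu$, which classes of CQs can be evaluated with exponent $O(\mu)$. This includes the question of whether the treewidth exponent can be beaten, studied by Marx [16].

## A Proof of Proposition 3.2

Write $S_{k,m}=(\{\sigma\},q)$.

**Upper Bound.** Let $q'$ be $\kappa_k$ with a $C$-path of length $m-1$ leaving each variable. Its treewidth is $k-1$. Since $q$ maps homomorphically to $q'$, the query $q'$ implies $q$.

Conversely, let $D$ satisfy $\sigma$ and $q$. Then $D$ has a match of $\kappa_k$ on constants that have predecessors, and all such constants start arbitrarily long walks. Hence $D\models q'$.

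**Lower Bound.** We use the finite controllability of frontier-guarded TGDs [3, Section 6.2]: a UCQ that holds in all finite models of the TGDs containing a given database also holds in all infinite ones.

Let $A$ be the infinite $k$-ary tree, with $C$ as the child relation and with $E$ joining any two distinct siblings. It satisfies $\sigma$, and a finite part of it satisfies $q$. So any UCQ that is equivalent to $q$ under $\sigma$ has a disjunct $t$ with a match $g$ in $A$.

There is also a homomorphism $h$ from $q$ to $t$. Otherwise $t$, viewed as a database, would satisfy $\sigma$ vacuously and would distinguish the UCQ from $q$.

In $A$, the relation $\approx$ is equality. Hence $g\circ h$ maps $y_1,\dots,y_k$ to distinct siblings $a_1,\dots,a_k$. Let $B_i$ consist of all variables of the formulas $u\approx y_i$ in $q$. The set $B_i$ is connected, and $g\circ h$ maps it into the subtree rooted at $a_i$.

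The sets $h(B_i)$ are therefore connected and pairwise disjoint in $t$, and any two of them are joined by an $E$-atom. Thus the Gaifman graph of $t$ has a $k$-clique minor, and its treewidth is at least $k-1$. □

## B Proof of Proposition 2.1

We apply the sparsification lemma [15] with $\varepsilon=\delta_0/2$. It provides a constant $\gamma$ and an algorithm that runs in time $2^{\varepsilon n}n^{O(1)}$. Given a 3-CNF formula with $n$ variables, the algorithm produces at most $2^{\varepsilon n}$ 3-CNF formulas with at most $\gamma n$ clauses each. The input is unsatisfiable iff all of them are.

For each of these formulas, split the clauses into $k$ groups of size at most $\lceil\gamma n/k\rceil$. Form a graph with one vertex for each group and each assignment to its variables that satisfies it. Join consistent assignments from different groups. The graph has at most $8k\cdot2^{3\gamma n/k}$ vertices, and it has a $k$-clique iff the formula is satisfiable.

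Running the assumed verifier on all these graphs verifies unsatisfiability in nondeterministic time $2^{(\varepsilon+3\gamma e/k)n}n^{O(1)}$. By NETH, $e\ge\delta k$ for $\delta=\delta_0/(6\gamma)$. □

## C Two Variations

Section 6 uses only Theorem 4.1, the fact that $S_{p,m}$ and $(p,m)$ are easily computed from each other, and the inequality $\|S_{p,m}\|\ge m$. Theorems 4.3 and 4.4 therefore hold, under the same assumptions, for the following two families as well.

**Connected Bodies.** The body of $\sigma_{p,m}$ is disconnected. This can be avoided with one more binary predicate $L$ and one answer variable $x$, whose value $c$ is part of the input. Let

$$\pi'_m=\pi_m\wedge\bigwedge_iL(x,y_i).$$

The query is $\pi'_m$ with all variables except $x$ quantified. The TGD is

$$\pi'_m\wedge L(x,v)\ \to\ \exists\bar z\,\Big(\pi(\bar z)\wedge\bigwedge_i\big(C(v,z_i)\wedge L(x,z_i)\big)\Big).$$

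Its body is connected, and $L(x,v)$ guards its frontier.

To pad a nonempty database $K$, add to $\mathsf{pad}_m(K)$ one new constant $c$ and the facts $L(c,w)$ for all words $w$. For empty $K$, use $\{C(c,c)\}$.

To compress, follow Section 5.2 with $T=\{v\mid L(c,v)\in D\}$, using only the facts over $T$. If $c$ is an answer, then $T$ is nonempty and each of its elements has a match of $p$ among its successors in $T$, so the compressed database satisfies $p$. Conversely, a match in the compressed database makes $c$ an answer, because $Z\subseteq T$.

**A Fixed Set of Unguarded TGDs.** If frontier-guardedness is dropped instead of the bound on heads, one fixed set of TGDs suffices. Let $\mathbf S=\{E\}$ and take

$$\begin{aligned}
E(v,w)&\to V(v)\wedge V(w),\\
\mathit{Next}(l,l')\wedge\mathit{At}(l,t)\wedge V(v)&\to\exists t'\,\big(\mathit{At}(l',t')\wedge\mathit{Cons}(t,v,t')\big),\\
\mathit{At}(l,t)&\to\mathit{Eq}(t,t),\\
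\mathit{Cons}(t,v,t')\wedge\mathit{Cons}(s,w,s')\wedge\mathit{Eq}(t',s')&\to\mathit{Eq}(t,s)\wedge\mathit{Eq}(v,w),\\
\mathit{Eq}(v,v')\wedge E(v,w)&\to E(v',w),\\
\mathit{Eq}(v,v')\wedge E(w,v)&\to E(w,v').
\end{aligned}$$

The query for $(p,m)$ is the conjunction of $p$ and

$$\exists t\,\exists l_0\cdots\exists l_m\,\Big(\mathit{At}(l_0,t)\wedge\bigwedge_{i<m}\mathit{Next}(l_i,l_{i+1})\Big).$$

To pad $K$, add new constants for $0,\dots,m$ and for all words of length at most $m$ over $\mathsf{dom}(K)$. Interpret $V$ as $\mathsf{dom}(K)$, $\mathit{Next}$ as the successor relation on $0,\dots,m$, $\mathit{At}(i,w)$ as $|w|=i$, $\mathit{Cons}$ as appending a letter, and $\mathit{Eq}$ as equality. This takes time $\|K\|^{O(m)}$ and gives $O(|\mathsf{dom}(K)|^m)$ facts for fixed $m$ and nonempty $K$, which is all that Section 6 needs.

To compress $D$, first test the second conjunct of the query, and output the empty database if it fails. Otherwise, call two constants *twins* if they have the same in-neighbours and the same out-neighbours under $E$. Let $Z$ contain one representative of each twin class that occurs in an $E$-fact, and output the $E$-facts over $Z$. They are homomorphically equivalent to the set of all $E$-facts of $D$.

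It remains to bound $|Z|$. Starting from a match of the second conjunct, $m$ applications of the second TGD assign a constant to each word in $Z^m$. If two words receive the same constant, then the third and fourth TGDs relate their corresponding letters by $\mathit{Eq}$ in both directions. By the last two TGDs these letters are twins, so the words are equal. Hence $|Z|^m\le|\mathsf{dom}(D)|$.
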